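# A Runge Phenomenon for Radial Basis Function Regularization in Severely Ill-Posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian radial basis function regularization is rate optimal in severely ill-posed problems whose singular functions are trigonometric. We show that this property is destroyed by arbitrarily small departures from translation invariance. For the backward heat equation on a circle, the method is uniformly consistent over a Sobolev ball if and only if the conductivity is constant. For harmonic continuation from a curve inside a disc, it is uniformly consistent if and only if the curve is a concentric circle. Wendland kernels remain rate optimal over every Sobolev ball in both problems. For harmonic continuation we also find exact convergence exponents over analytic classes, and an explicit analytic signal that the Gaussian method fails to recover even when an oracle tunes it.

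**Keywords:** Backward heat equation, harmonic continuation, inconsistency, minimax rate of convergence, radial basis function.

## 1 Introduction

Regularization with a radial basis function is a standard way to recover a function from indirect and noisy data. Suppose that a real function $f_0$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ is observed through

$$Y=Af_0+\epsilon\xi, \tag{1}$$

where $A$ is a compact injective operator and $\xi$ is Gaussian white noise. A periodized radial basis function $\Phi$ induces a Hilbert space $\mathcal H_\Phi$ with squared norm $J(f)=\sum_k\gamma_k|f_k|^2$, where $f=\sum_kf_ke^{ikx}$. The estimate of $f_0$ is

$$\hat f_\lambda=\underset{f\in\mathcal H_\Phi}{\arg\min}\left\{\|Af\|^2-2\langle Y,Af\rangle+\lambda J(f)\right\}.$$

Valencia and Yuan (2011), building on Lin and Brown (2004) and Lin and Yuan (2006), compared Gaussian, multiquadric and Wendland kernels in this model. The Gaussian came out best: it alone was rate optimal for every degree of ill-posedness and every parameter space that they considered. Their analysis takes the singular functions of $A$ to be the trigonometric functions, which also diagonalize the kernel. Knapik, van der Vaart and van Zanten (2013) and Agapiou, Stuart and Zhang (2014) obtained optimal rates for severely ill-posed problems under the same simultaneous diagonalization.

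A radial basis function, however, is chosen without reference to the singular functions of $A$. We ask whether the ranking of the three kernels survives when the singular values decay as before but the singular functions are slightly distorted.

In the severely ill-posed case the ranking is reversed. We study operators whose singular functions oscillate at a frequency that varies with position. As soon as it varies at all, the maximum risk of the Gaussian method over any Sobolev ball stays bounded away from zero, whatever $\lambda$ is and even without noise. Wendland kernels keep the minimax rate. For harmonic continuation, adaptation to analytic classes also disappears: a kernel attains the minimax exponent only over balls of its own Hilbert space.

Positive results without simultaneous diagonalization typically assume a link condition between the operator and the penalty (see, e.g., Natterer (1984); Agapiou, Larsson and Stuart (2013); Mathé (2019)). Our results show what happens in two classical problems when no such condition is imposed. Seidman (1980) and Spies and Temperini (2006) constructed ill-posed problems for which least squares projection diverges. Karvonen and Oates (2026) argue against analytic kernels because of their posterior variances and condition numbers. The failure found here concerns the point estimate in exact arithmetic, and it extends to smooth kernels that are not analytic.

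For harmonic continuation, the closest precedent is the divergence of polynomial expansions beyond a level curve of Green's function (Walsh (1969)), and we borrow the tools of that theory. Platte and Driscoll (2005) and Platte (2011) applied it to the Runge phenomenon in radial basis function interpolation. The role of harmonic measure in optimal continuation is also well known (see, e.g., Trefethen (2020); Grabovsky and Hovsepyan (2020)).

Section 2 introduces the operators, parameter spaces and kernels. Section 3 states the results, and Section 4 evaluates them in an example. Section 5 contains the proofs.

## 2 Radial Basis Function Regularization without Translation Invariance

Write $\langle k\rangle=1+|k|$ and $\|f\|_{H^\alpha}^2=\sum\langle k\rangle^{2\alpha}|f_k|^2$, with $\|\cdot\|$ the $L_2$ norm. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

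### 2.1 Warped operators

Let $\theta$ be a smooth diffeomorphism of $\mathbb T$ with $\theta'>0$. A sequence $(\varphi_m)_{m\in\mathbb Z}$ of smooth functions *has phase* $\theta$ if there are smooth functions $w_r^\pm$ with the following property. For all $\alpha,p>0$ there is an $r_0$ such that

$$\Big\|\varphi_m-e^{im\theta}\sum_{r=0}^{r_0}|m|^{-r}w_r^\pm\Big\|_{H^\alpha}=O(|m|^{-p}),\qquad m\to\pm\infty. \tag{2}$$

We call $A$ *warped*, with parameters $\beta>0$ and $s\ge1$, if $L_2$ has biorthogonal Riesz bases $(\varphi_m)$ and $(\psi_m)$, both with phase $\theta$, such that

$$\|f\|_{H^\alpha}^2\asymp\sum_m\langle m\rangle^{2\alpha}|\langle f,\varphi_m\rangle|^2\asymp\sum_m\langle m\rangle^{2\alpha}|\langle f,\psi_m\rangle|^2\quad\text{for each }\alpha\in\mathbb R, \tag{3}$$

$$\|Af\|^2\asymp\sum_mb_m^2|\langle f,\varphi_m\rangle|^2,\qquad b_m=\exp(-\beta|m|^s). \tag{4}$$

The severely ill-posed model of Valencia and Yuan (2011) corresponds to $s=1$ and $\varphi_m=e^{imx}$. We have two further examples in mind.

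*Backward heat equation.* Let $Af=u(\cdot,T)$, where $u_t=(\kappa u_x)_x$ on $\mathbb T$ and $u(\cdot,0)=f$. Here $T>0$ and the conductivity $\kappa$ is smooth and positive.

*Harmonic continuation.* Identify $\mathbb T$ with the unit circle and $f$ with its harmonic extension. Let $\Sigma$ be an analytic Jordan curve in the open unit disc, and let $Af=f|_\Sigma\in L_2(\Sigma)$. We call $\Sigma$ *concentric* if it is a circle centered at the origin.

**Proposition 1** *The heat operator is warped with $s=2$, and its $\theta'$ is constant if and only if $\kappa$ is constant. The harmonic continuation operator is warped with $s=1$, and its $\theta'$ is constant if and only if $\Sigma$ is concentric.*

### 2.2 Parameter spaces

For $\alpha>0$, $\rho>1$ and $Q>0$, consider the Sobolev and analytic classes of real functions

$$\mathcal S^\alpha=\{f:\|f\|_{H^\alpha}^2\le Q\},\qquad \mathcal A^\rho=\Big\{f:\sum_k\rho^{2|k|}|f_k|^2\le Q\Big\}.$$

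Members of $\mathcal A^\rho$ extend harmonically to the disc $D_\rho=\{|z|<\rho\}$. The maximum risk over a class $\mathcal F$ is

$$\mathcal R(\lambda;\mathcal F)=\sup_{f_0\in\mathcal F}\mathbb E\|\hat f_\lambda-f_0\|^2.$$

### 2.3 Radial basis functions

As in Valencia and Yuan (2011), the kernel is fixed, including its width, and $\lambda$ is tuned. We assume $\gamma_k=\gamma_{-k}>0$. To each of their three types of kernel we attach the radius $R$ of the disc to which all members of $\mathcal H_\Phi$ extend harmonically. For a constant $\gamma>0$, the types are:

- Gaussian, with $\gamma_k\asymp e^{\gamma k^2}$ and $R=\infty$;
- multiquadric, with $\gamma_k\asymp e^{\gamma|k|}$ and $R=e^{\gamma/2}$;
- Wendland or spline, with $\gamma_k\asymp\langle k\rangle^\gamma$ and $R=1$.

## 3 Main Results

We first treat infinitely smooth kernels over Sobolev classes.

**Theorem 1** *Let $A$ be warped with $\theta'$ not constant, and let $\alpha>0$.*

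*(a) (Inconsistency) If $\gamma_k\asymp\exp(\gamma|k|^\nu)$ with $\nu>s-1$, then*

$$\inf_{\epsilon\ge0}\ \inf_{\lambda>0}\ \mathcal R(\lambda;\mathcal S^\alpha)>0.$$

*(b) (Loss of the optimal rate) If $s=1$, $\gamma_k$ is nondecreasing in $k\ge0$, and $\gamma_{\lfloor tk\rfloor}/\gamma_k\to\infty$ for every $t>1$, then*

$$\Big(\log\frac1\epsilon\Big)^{2\alpha}\inf_{\lambda>0}\mathcal R(\lambda;\mathcal S^\alpha)\to\infty\qquad\text{as }\epsilon\to0.$$

Part (a) covers the Gaussian kernel in both examples. For harmonic continuation it covers every $\nu>0$, including the multiquadric kernel. Part (b) reaches weights that grow as slowly as $k^{\log\log k}$.

The estimation problem itself has not become harder.

**Theorem 2** *Let $A$ be warped and let the kernel be of Wendland type. If $\lambda=\sqrt\epsilon$, then for every $\alpha>0$,*

$$\mathcal R(\lambda;\mathcal S^\alpha)\asymp\Big(\log\frac1\epsilon\Big)^{-2\alpha/s}\qquad\text{as }\epsilon\to0,$$

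*and this is the minimax rate.*

When $\kappa$ is constant or $\Sigma$ is concentric, the Gaussian kernel also attains this rate. To recall why, take $\lambda=b_n^2/\gamma_n$, with $n$ the largest integer for which $b_n\ge\sqrt\epsilon$. The shrinkage factors approach one and zero geometrically on the two sides of $n$, so the risk is $O(n^{-2\alpha}+\epsilon)$. Together with Proposition 1 and Theorem 1, this gives the two characterizations in the abstract.

We now specialize to harmonic continuation and consider analytic classes. Let $K$ be the closed region bounded by $\Sigma$. Let $\zeta$ map $\Omega=D_R\setminus K$ conformally onto an annulus $\{1<|\zeta|<e^H\}$, with $|\zeta|=1$ on $\Sigma$. Here $H=\infty$ if $R=\infty$. Put $h=\log|\zeta|$ on $\overline\Omega$ and $h=0$ on $K$, and define

$$a=\max_{|z|=1}h(z),\qquad c=c(\rho)=\begin{cases}\min_{|z|=\rho}h(z),&\rho\le R,\\[2pt] 2H-\max_{|z|=R^2/\rho}h(z),&\rho>R.\end{cases}$$

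Let $\omega_\rho$ be the harmonic function on $D_\rho\setminus K$ with boundary values $0$ on $\Sigma$ and $1$ on $|z|=\rho$. Write $\omega^*=\max_{|z|=1}\omega_\rho(z)$.

**Theorem 3** *Consider harmonic continuation with a kernel of any of the three types, and let $\epsilon\to0$.*

*(a) (Exact exponent) Suppose that $\rho\le R$, or that the circle $|z|=R^2/\rho$ is not contained in $K$. Then*

$$\inf_{\lambda>0}\mathcal R(\lambda;\mathcal A^\rho)=\epsilon^{\,2(1-a/c)_++o(1)}.$$

*If $c<a$, the left side is bounded away from zero.*

*(b) (Loss of adaptivity) The minimax risk over $\mathcal A^\rho$ is $\epsilon^{2(1-\omega^*)+o(1)}$, and this exponent is attained when $R=\rho$. If $\Sigma$ is not concentric, then for every $\rho\ne R$ there is a $\delta>0$ such that*

$$\inf_{\lambda>0}\mathcal R(\lambda;\mathcal A^\rho)\gtrsim\epsilon^{2(1-\omega^*)-\delta}.$$

The hypothesis of (a) holds for all $\rho$ unless $\Sigma$ surrounds the origin. Part (b) does not require it.

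For a concentric circle of radius $r$, part (a) gives the minimax exponent for all $\rho<R^2/r$. For any other curve, at most one value of $\rho$ remains. Moreover, if $R>1$, then $h$ is not constant on $\mathbb T$ for such a curve (see Section 5.3.4), so $c<a$ when $\rho$ is close to one.

So far $\lambda$ has been deterministic. The simulations of Valencia and Yuan (2011) instead choose it to minimize the actual error. Even this does not help.

**Theorem 4** *Consider harmonic continuation with a Gaussian or multiquadric type of kernel. Let $1<|w|<R$ and $h(w)<a$; such a $w$ exists whenever $\Sigma$ is not concentric. For*

$$f_0(x)=\operatorname{Re}\frac1{w-e^{ix}}$$

*there is a $c_0>0$ such that*

$$\mathbb P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f_0\|\ge c_0\Big)\to1\qquad\text{as }\epsilon\to0.$$

Table 1 collects the conclusions for harmonic continuation.

| Kernel type | $\mathcal S^\alpha$, concentric | $\mathcal S^\alpha$, other $\Sigma$ | $\mathcal A^\rho$, concentric | $\mathcal A^\rho$, other $\Sigma$ |
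|---|---|---|---|---|
| Gaussian | optimal | inconsistent | optimal for all $\rho$ | never optimal; inconsistent for $\rho$ near 1 |
| Multiquadric | optimal | inconsistent | optimal for an interval of $\rho$ | optimal only at $\rho=R$; inconsistent for $\rho$ near 1 |
| Wendland | optimal | optimal | optimal for an interval of $\rho$ | consistent; never optimal |

Table 1: Behavior of the maximum risk under the best choice of $\lambda$. For $\mathcal A^\rho$, optimality refers to the exponent of $\epsilon$.

## 4 An Explicit Example

Let $\Sigma$ be the circle with center $d>0$ and radius $r<1-d$. For the Gaussian kernel, $h(z)=\log(|z-d|/r)$ outside $\Sigma$, so

$$a=\log\frac{1+d}r,\qquad c=\log\frac{\rho-d}r.$$

The method is therefore inconsistent whenever $\rho<1+2d$. It behaves like a Taylor expansion about the center of $\Sigma$, which diverges on part of $\mathbb T$ if $f_0$ has a singularity at distance less than $1+d$ from that center.

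For $d=r$, a Möbius transformation gives, for all three types,

$$h(z)=\log\left|\frac{1-z/p}{1-pz/R^2}\right|\quad(z\in\Omega),\qquad p=\frac{2d}{1+\sqrt{1-4d^2/R^2}}.$$

Table 2 evaluates the exponents of Theorem 3 from this formula.

| | $\rho=1.25$ | $\rho=1.5$ | $\rho=2$ | $\rho=4$ |
|---|---|---|---|---|
| Minimax | 0.19 | 0.32 | 0.51 | 0.85 |
| Gaussian | inconsistent | 0 | 0.35 | 0.81 |
| Multiquadric, $R=2$ | inconsistent | 0.18 | 0.51 | 0.82 |
| Wendland | 0.18 | 0.30 | 0.46 | 0.71 |

Table 2: Exponent of $\epsilon$ in the best attainable risk over $\mathcal A^\rho$ when $d=r=1/4$.

## 5 Risk Analysis

We extend all operators to complex functions, which does not change their norms. Let $\Gamma$ be the Fourier multiplier with symbol $\gamma_k$, and put

$$B=A^*A,\qquad G=(B+\lambda\Gamma)^{-1},\qquad S=GB,\qquad E=I-S.$$

Then $\hat f_\lambda-f_0=-Ef_0+\epsilon GA^*\xi$, and

$$\mathcal R(\lambda;\mathcal F)=Q\Delta^2+\epsilon^2\|GA^*\|_{\rm HS}^2, \tag{5}$$

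where $\Delta$ is the norm of $E$ from the Hilbert space defining $\mathcal F$ into $L_2$.

Give $\mathcal H_\Phi$ the Hilbert norm $\|g\|_\lambda^2=\|Ag\|^2+\lambda J(g)$. The normal equations imply

$$\|GA^*y\|_\lambda\le\|y\|,\qquad \langle Ef,g\rangle_\lambda=\lambda\sum_k\gamma_kf_k\overline{g_k}\quad(f,g\in\mathcal H_\Phi). \tag{6}$$

Also, $I-AGA^*=\lambda(A\Gamma^{-1}A^*+\lambda)^{-1}$. Hence $0\le AGA^*\le I$, and for $f\neq0$ the norm $\|AEf\|$ is positive and nondecreasing in $\lambda$. In particular,

$$\inf_{\lambda\ge\lambda_0}\|Ef\|>0\qquad\text{for all }f\ne0,\ \lambda_0>0. \tag{7}$$

For minimax lower bounds we use the two-point method: if $\pm f\in\mathcal F$ and $\|Af\|\lesssim\epsilon$, then the minimax risk is $\gtrsim\|f\|^2$ (Tsybakov (2009), Chapter 2).

### 5.1 Proof of Theorem 1

Severe ill-posedness makes $S$ almost triangular in the warped basis. A function with almost one-sided spectrum cannot be small on an arc unless its coefficients at the edge of the spectrum are small. We first quantify this, and then show that a smooth kernel forces smallness on an arc.

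#### 5.1.1 An uncertainty principle

Let $W$ be an open interval with compact closure in $(0,\infty)$. Given an integer $n\ge1$, let $\Pi_W$ project onto the Fourier frequencies $k$ with $|k|/n\in W$.

**Lemma 1** *Suppose that $W$ contains a value of $\theta'$. There is a $\tau>0$ with the following property. Let $u,v\in L_2$, $M\gtrsim1$ and $\delta>0$ satisfy*

$$|\langle u,\varphi_m\rangle|\lesssim e^{-\beta(n-|m|)}\quad(|m|\le n),\qquad |\langle v,\psi_m\rangle|\lesssim e^{-\beta(|m|-n)}\quad(|m|>n), \tag{8}$$

$$\|u\|+n^\alpha\|v\|_{H^{-\alpha}}\lesssim M,\qquad \min\{\|\Pi_Wu\|,\|\Pi_Wv\|\}\lesssim M\delta.$$

*Then $|\langle u,v\rangle|\lesssim M^2(\delta+n^{-p})^\tau$ for each fixed $p>0$.*

*Proof.* Write $U_m=\langle u,\varphi_m\rangle$ and $V_m=\langle v,\psi_m\rangle$, so that $\langle u,v\rangle=\sum U_m\overline{V_m}$. By (3) and (8),

$$|U_m|\lesssim M\min\{1,e^{\beta(|m|-n)}\},\qquad |V_m|\lesssim M\min\{1,e^{-\beta(|m|-n)}\}, \tag{9}$$

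and both sequences have $\ell_2$ norm $\lesssim M$. We may therefore assume $\delta'=\delta+n^{-p}\le1$.

Choose a nondegenerate closed arc $I_1$ and $\eta\in(0,1)$ such that $(1\pm\eta)\theta'\in W$ on $I_1$. Let $I_0$ be a nondegenerate closed arc in its interior. Take $\chi\in C_c^\infty(-\eta,\eta)$ equal to one on $[-\eta/2,\eta/2]$. By (9), indices with $||m|-n|>\eta n/2$ contribute $O(M^2e^{-\beta\eta n/2})$ to $\langle u,v\rangle$. We treat the indices near $n$; those near $-n$ are handled in the same way.

Suppose first that $\|\Pi_Wu\|\lesssim M\delta$, and set $P(z)=\sum_l\chi(l/n)U_{n+l}z^l$. We claim that

$$\|P(e^{i\,\cdot})\|_{L_2(\theta(I_0))}\lesssim M\delta'. \tag{10}$$

Let $g$ be supported in $\theta(I_0)$ with $\|g\|=1$. Then $\langle P,g\rangle=\langle u,F\rangle$, where $F=\sum_l\chi(l/n)g_l\varphi_{n+l}$ has bounded $L_2$ norm. Since $\|u\|_{H^{-\alpha}}\lesssim M$, it suffices to prove $\|(I-\Pi_W)F\|_{H^\alpha}\lesssim n^{-p}$.

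By (2), up to an error of this order, $F$ is a finite sum of terms

$$n^{-r}w_r^+e^{in\theta}\sum_l\chi_r(l/n)g_le^{il\theta},\qquad \chi_r(y)=\chi(y)(1+y)^{-r}.$$

Split each term with a smooth cutoff $\chi_*$ that is supported in $I_1$ and equals one near $I_0$. The inner sum is the convolution of $g$ with $\sum_l\chi_r(l/n)e^{ilt}$, evaluated at $\theta(x)$. By Poisson summation, this kernel and its derivatives decay faster than every power of $n$ away from $t=0$. So the part multiplied by $1-\chi_*$ is negligible.

For the other part, if $|k|/n\notin W$ and $|l|\le\eta n$, then $|(n+l)\theta'-k|\gtrsim n+|k|$ on $I_1$. Repeated integration by parts shows that its $k$th Fourier coefficient decays faster than every power of $n+|k|$. This proves (10).

Now consider the annulus $e^{-\beta/2}<|z|<1$. The $L_2$ norm of $P$ is $\lesssim M$ on the outer circle by the $\ell_2$ bound, and on the inner circle by (9). Harmonic measure seen from the circle $|z|=e^{-\beta/4}$ has density bounded above and below. In particular, it gives the arc in (10) mass at least some $\tau>0$.

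Use the subharmonicity of $\log|P|$, and apply Jensen's inequality separately on this arc and on the rest of the boundary. This gives $|P|\lesssim M\delta'^\tau$ on $|z|=e^{-\beta/4}$. By Cauchy's estimate, $|\chi(l/n)U_{n+l}|\lesssim M\delta'^\tau e^{\beta l/4}$. Therefore

$$\sum_{|l|\le\eta n/2}|U_{n+l}V_{n+l}|\lesssim M^2\delta'^\tau\sum_le^{\beta l/4}\min\{1,e^{-\beta l}\}\lesssim M^2\delta'^\tau.$$

If instead $\|\Pi_Wv\|\lesssim M\delta$, repeat the argument with $V_m$, $\psi_m$ and the annulus $1<|z|<e^{\beta/2}$. ∎

#### 5.1.2 The lower bound on the bias

Let $Bv_j=\sigma_j^2v_j$, where the $v_j$ are real and orthonormal and $\sigma_1\ge\sigma_2\ge\cdots$. By (4) and the min-max principle, $\sigma_j\asymp b_{n_j}$ with $n_j=\lfloor j/2\rfloor$. Condition (4) also gives

$$|\langle u,\varphi_m\rangle|\lesssim\|Au\|/b_m,\qquad |\langle A^*y,\psi_m\rangle|\lesssim b_m\|y\|.$$

We have $\|ASv_j\|\le\|Av_j\|=\sigma_j$. Since $E^*A^*=A^*(I-AGA^*)$, both $v_j$ and $E^*v_j$ have the form $A^*y$ with $\|y\|\le1/\sigma_j$. As $b_{m+1}\le e^{-\beta}b_m$ for $m\ge0$, it follows that (8) holds with $n=n_j$ for

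$$u\in\{v_j,Sv_j\},\qquad v\in\{v_j,E^*v_j\}.$$

It then holds with $n=n_j-1$ as well. By (3), it also implies $\|v_j\|_{H^{\pm\alpha}}\lesssim\langle n_j\rangle^{\pm\alpha}$.

Suppose that $\Delta$ is small. The numbers $\langle Sv_j,v_j\rangle=\sigma_j^2\langle Gv_j,v_j\rangle$ tend to zero as $j\to\infty$, while

$$1-\langle Sv_j,v_j\rangle=\langle Ev_j,v_j\rangle\lesssim\Delta\langle n_j\rangle^\alpha.$$

Let $j+1$ be the first index at which they fall below $1/2$, and put $n=n_j$ and $M=\Delta n^\alpha$. Then $M\gtrsim1$, so $n\to\infty$ as $\Delta\to0$, uniformly in $\lambda$. By construction,

$$\langle Sv_j,v_j\rangle\ge\tfrac12,\qquad\langle v_{j+1},E^*v_{j+1}\rangle\ge\tfrac12. \tag{11}$$

For $i\in\{j,j+1\}$ we have $\|Sv_i\|\lesssim M$ and $n^\alpha\|E^*v_i\|_{H^{-\alpha}}\le M$. Since $E^*=\lambda\Gamma G$, we also have

$$\lambda\Gamma Sv_i=\sigma_i^2E^*v_i. \tag{12}$$

Because $\theta'$ is not constant, there are two intervals $W_-$ and $W_+$ as in Lemma 1 with $t_-=\sup W_-<t_+=\inf W_+$. By (12),

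$$\|\Pi_{W_+}Sv_j\|\lesssim\frac{Mb_n^2}{\lambda\gamma_{\lceil t_+n\rceil}},\qquad \|\Pi_{W_-}E^*v_{j+1}\|\lesssim\frac{M\lambda\gamma_{\lfloor t_-n\rfloor}}{b_{n+1}^2}.$$

The factor $\lambda$ cancels in the product of these bounds. Thus one of the two norms is $\lesssim M\Theta_n^{-1/2}$, where

$$\Theta_n=\frac{\gamma_{\lceil t_+n\rceil}\,b_{n+1}^2}{\gamma_{\lfloor t_-n\rfloor}\,b_n^2}.$$

Applying Lemma 1 to the corresponding pair in (11) yields

$$\Delta n^\alpha\gtrsim\big(\Theta_n^{-1/2}+n^{-p}\big)^{-\tau/2}. \tag{13}$$

In case (a), $\log(b_n/b_{n+1})=O(n^{s-1})$, so $\log\Theta_n\gtrsim n^\nu$ for large $n$. Taking $p=2\alpha/\tau$ in (13) gives $\Delta\gtrsim1$. Hence $\Delta$ cannot be arbitrarily small, and (5) proves (a).

In case (b), $\Theta_n\to\infty$, so $\Delta n^\alpha\to\infty$ along any sequence on which the risk tends to zero. On such a sequence the variance is at least $\epsilon^2\|Sv_j\|^2/\sigma_j^2\gtrsim\epsilon^2e^{2\beta n}$, so $n\lesssim\log(1/\epsilon)$. Therefore $\Delta(\log(1/\epsilon))^\alpha\to\infty$, which proves (b). ∎

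### 5.2 Proof of Theorem 2

We use the truncation argument familiar from regularization in Hilbert scales. By (3) and (4),

$$\|g\|_\lambda^2\asymp\sum_m(b_m^2+\lambda\langle m\rangle^\gamma)|\langle g,\varphi_m\rangle|^2.$$

Let $n$ be the largest integer with $b_n^2\ge\lambda\langle n\rangle^\gamma$, so that $n\asymp(\log(1/\epsilon))^{1/s}$. For $|m|\le n$ we have $b_m^2\ge\lambda n^\gamma e^{2\beta(n-|m|)}$. Hence, for each real $t\le\gamma/2$,

$$\|g\|_{H^t}\lesssim\lambda^{-1/2}n^{t-\gamma/2}\|g\|_\lambda. \tag{14}$$

Write $f\in\mathcal S^\alpha$ as $f^{(1)}+f^{(2)}$, with $f^{(1)}=\sum_{|m|\le n}\langle f,\varphi_m\rangle\psi_m$. Let $\alpha'=\max\{\alpha,\gamma/2\}$. By (6) and (14),

$$\|Ef^{(1)}\|_\lambda^2\lesssim\lambda\|f^{(1)}\|_{H^{\alpha'}}\|Ef^{(1)}\|_{H^{\gamma-\alpha'}}\lesssim\lambda^{1/2}n^{\gamma/2-\alpha}\|Ef^{(1)}\|_\lambda,$$

$$\|Sf^{(2)}\|_\lambda\le\|Af^{(2)}\|\lesssim b_{n+1}n^{-\alpha}\lesssim\lambda^{1/2}n^{\gamma/2-\alpha}.$$

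Since $\|f^{(2)}\|\lesssim n^{-\alpha}$, (14) with $t=0$ gives $\|Ef\|\lesssim n^{-\alpha}$. The variance is at most $\epsilon^2\|G\|^2\operatorname{tr}B\lesssim\epsilon^2/\lambda^2=\epsilon$. This proves the upper bound.

For the minimax lower bound, take the first $j$ with $\sigma_j\le\epsilon$. Apply the two-point method to a small multiple of $n_j^{-\alpha}v_j$, which lies in $\mathcal S^\alpha$ by the bound on $\|v_j\|_{H^\alpha}$ in Section 5.1.2. ∎

### 5.3 Proof of Theorem 3

Define the effective degree

$$N=\Big\lfloor\frac{\log(1/\lambda)}{2H}\Big\rfloor\quad(R<\infty),\qquad N=\Big\lfloor\sqrt{\gamma^{-1}\log(1/\lambda)}\Big\rfloor\quad(R=\infty).$$

Write $X\preceq X'$ if, for every $\delta>0$, we have $X\le e^{\delta N}X'$ for all small $\lambda$. Let $\partial=\partial/\partial z$, so that $\partial g$ is holomorphic when $g$ is harmonic. By reflection, $\zeta$ extends conformally across the boundary of $\Omega$. For some $\delta_0>0$, the level sets $\Sigma_t=\{|\zeta|=e^t\}$ are therefore Jordan curves for all finite $t\in[-\delta_0,H+\delta_0]$.

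#### 5.3.1 Growth estimates

The first lemma is an inequality of Bernstein–Walsh type.

**Lemma 2** *Uniformly in $g\in\mathcal H_\Phi$ and locally uniformly in $z\in D_R$,*

$$|g(z)|+|\nabla g(z)|\preceq e^{Nh(z)}\|g\|_\lambda.$$

*Moreover, $\|g\|\preceq e^{Na}\|g\|_\lambda$.*

*Proof.* We may take $g$ real with $\|g\|_\lambda=1$. Fix a small $\delta>0$. Since $\|Ag\|\le1$, the Poisson formula for $K$ bounds $g$ and $\nabla g$ on and inside $\Sigma_{-\delta}$.

If $R<\infty$, then $|\partial g|\lesssim J(g)^{1/2}\lesssim e^{NH}$ on $\Sigma_{H-\delta}$. The maximum principle for $\zeta^{-N}\partial g$ gives $|\partial g|\lesssim e^{N(h+\delta)}$ between the two curves.

If $R=\infty$, then $|g_k|^2\lesssim e^{\gamma(N+1)^2-\gamma k^2}$. So the part of $g$ with frequencies above $N'=\lceil(1+\delta)N\rceil$ is bounded on compact sets, together with its gradient, uniformly in $\lambda$. The remaining part $p$ is a harmonic polynomial of degree at most $N'$. The maximum principle for $\zeta^{-N'}\partial p$ outside $\Sigma_{-\delta}$ gives $|\partial p|\lesssim e^{N'(h+\delta)}$.

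In both cases, integration along the curves $\arg\zeta=\text{const}$ bounds $g$ itself. The last assertion follows when $R>1$. When $R=1$, it follows from $a=H$ and $\|g\|^2\lesssim J(g)$. ∎

Faber's construction shows that Lemma 2 is sharp. Let $n=N$ if $R<\infty$, and $n=N-\lceil\sqrt N\rceil$ if $R=\infty$. For $z$ inside $\Sigma_t$, put

$$q(z)=\frac1{2\pi i}\oint_{\Sigma_t}\frac{\zeta(w)^n}{w-z}\,dw.$$

If $R<\infty$, this defines a holomorphic function inside $\Sigma_{H+\delta_0}$. If $R=\infty$, it defines a polynomial of degree $n$. Moving the contour to $\Sigma_{-\delta_0}$ shows that, on and outside $\Sigma$,

$$q=\zeta^n+O(e^{-\delta_0n}),\qquad q'=(\zeta^n)'+O(e^{-\delta_0n}). \tag{15}$$

To bound the penalty of a holomorphic function $F$, we use

$$\begin{aligned}J(F)&\lesssim\max_{|z|=R'}|F|^2&&\text{if }R<R'<\infty,\\ \lambda J(F)&\lesssim e^{-\gamma N^{3/2}}\|F\|^2&&\text{if }R=\infty\text{ and }\deg F\le n.\end{aligned} \tag{16}$$

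Taking $R'$ close to $R$ in the first case, we obtain $\|q\|_\lambda\preceq1$ in both cases.

The next lemma shows that maximal growth at one point forces maximal growth throughout $\Omega$.

**Lemma 3** *Let $F_\lambda$ be holomorphic in $\Omega$, with $|F_\lambda|\preceq e^{Nh}$ locally uniformly. If $|F_\lambda(w)|\succeq e^{Nh(w)}$ at one fixed $w\in\Omega$, then $\max_V|F_\lambda|e^{-Nh}\succeq1$ for every closed disc $V\subset\Omega$.*

*Proof.* We may assume $w\notin V$. Choose a smoothly bounded domain $\Omega'$ containing $w$ and $V$, with compact closure in $\Omega$. Let $\tau\in(0,1)$ be the harmonic measure of $\partial V$ at $w$ in $\Omega'\setminus V$. The subharmonic function $L=\log|F_\lambda|-Nh$ satisfies

$$-o(N)\le L(w)\le\tau\max_VL+(1-\tau)\max_{\partial\Omega'}L\le\tau\max_VL+o(N).\qquad∎$$

We apply this to functions with a pole. For $w\in\Omega$ and $t\in\mathbb C$, let $y_{w,t}(z)=\operatorname{Re}\{t/(w-z)\}$.

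**Lemma 4** *Let $y=y_{w,t}$ and $g=GA^*(y|_\Sigma)$. Uniformly in $|t|=1$,*

$$\lambda J(g)\preceq e^{-2Nh(w)},\qquad |y(z)-g(z)|\preceq e^{N(h(z)-h(w))},$$

*locally uniformly over pairs $z\ne w$ in $\Omega$. For fixed $w$ and every closed disc $V\subset\Omega\setminus\{w\}$, again uniformly in $|t|=1$,*

$$\max_V|\partial(y-g)|e^{-Nh}\succeq e^{-Nh(w)}.$$

*Proof.* The function $g$ minimizes $\mathcal L(p)=\|y|_\Sigma-Ap\|^2+\lambda J(p)$, and $\mathcal L(p)=\mathcal L(g)+\|p-g\|_\lambda^2$. Take

$$p(z)=\operatorname{Re}\Big\{t\,\frac{1-q(z)/q(w)}{w-z}\Big\}.$$

By (15) and (16), $\mathcal L(p)\preceq e^{-2Nh(w)}$. This bounds both $\lambda J(g)$ and $\|p-g\|_\lambda^2$. Lemma 2 applied to $p-g$, and (15) applied to $y-p$, give the bound on $y-g$.

The function

$$F(z)=2(w-z)^2\partial(y-g)(z)=t-2(w-z)^2\partial g(z)$$

is holomorphic in $D_R$. The same two estimates give $|F|\preceq e^{N(h-h(w))}$ locally uniformly in $\Omega$. Since $F(w)=t$, Lemma 3 applies to $e^{Nh(w)}F$. ∎

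To pass from $V$ to $L_2(\mathbb T)$, note that $\max_V|\partial g|\lesssim\|g\|$ whenever $V\subset D_1\setminus K$. Such a disc can be chosen with $\min_Vh$ arbitrarily close to $a$.

#### 5.3.2 The variance

Let $(g_i)$ be an orthonormal basis of $\mathcal H_\Phi$ for $\|\cdot\|_\lambda$. Then $\sum_i|g_i(z)|^2$ is the squared norm of evaluation at $z$. Lemma 2 gives

$$\mathbb E\|GA^*\xi\|_\lambda^2=\operatorname{tr}(AGA^*)=\int_\Sigma\sum_i|g_i(z)|^2\,|dz|\preceq1, \tag{17}$$

and hence $\|GA^*\|_{\rm HS}\preceq e^{Na}$.

Conversely, fix a small $\delta>0$. Choose $w\in\Omega$ with $h(w)<\delta$, and $V\subset D_1\setminus K$ with $\min_Vh>a-\delta$. Since $\partial y_{w,t}$ is bounded on $V$, Lemma 4 gives

$$\|GA^*(y_{w,t}|_\Sigma)\|\succeq e^{N(a-2\delta)}$$

uniformly in $|t|=1$. As $t$ ranges over $\mathbb C$, these data span a real space of dimension two. We conclude that

$$\|GA^*\|_{\rm HS}\text{ and the second singular value of }GA^*\text{ are both }e^{N(a+o(1))}. \tag{18}$$

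#### 5.3.3 The bias

Write $\Delta(\rho)$ for the value of $\Delta$ belonging to $\mathcal A^\rho$. We show that, under the hypothesis of part (a),

$$\Delta(\rho)=e^{N(a-c+o(1))}. \tag{19}$$

*The case $\rho<R$.* For $1<|w|<R$, the function $y-g$ of Lemma 4 is $Ey_{w,t}$. Therefore

$$\|Ey_{w,t}\|=e^{N(a-h(w)+o(1))}\qquad(|t|=1). \tag{20}$$

If $|w|>\rho$, a fixed multiple of $y_{w,1}$ lies in $\mathcal A^\rho$. Taking $h(w)$ close to $c$ gives the lower bound in (19). For the upper bound, fix $1<\rho'<\rho$. Cauchy's formula writes each $f\in\mathcal A^\rho$ as an integral of functions $y_{w,t}$ with $|w|=\rho'$ and $|t|=1$, with bounded total weight. Apply the uniform upper bound in Lemma 4 and let $\rho'\uparrow\rho$.

*The case $\rho>R$.* Put $r=R^2/\rho$ and fix $r'\in(r,R)$, so that $\gamma_k\rho^{-|k|}\lesssim r'^{|k|}$. For $f\in\mathcal A^\rho$, (6) and the Cauchy–Schwarz inequality give

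$$\|Ef\|_\lambda^2\lesssim\lambda\max_{|z|=r'}|Ef(z)|.$$

Use both parts of Lemma 2 and $\lambda\asymp e^{-2NH}$, and let $r'\downarrow r$. This gives the upper bound in (19).

For the lower bound, the hypothesis lets us choose $w\in\Omega$ with $|w|<r$ and $h(w)$ arbitrarily close to $\max_{|z|=r}h$. Define $f_k=k\overline w^{\,k-1}/\gamma_k$ for $k\ge1$, and $f_k=0$ otherwise. Then $\sum\rho^{2|k|}|f_k|^2<\infty$. By (6), the function $u=Ef/\lambda$ satisfies $\langle g,u\rangle_\lambda=\partial g(w)$ for all $g\in\mathcal H_\Phi$.

Lemma 2 and the test function $q$ show that $\|u\|_\lambda=e^{N(h(w)+o(1))}$. Since $\partial u(w)=\|u\|_\lambda^2$, Lemma 3 applies to $e^{-Nh(w)}\partial u$. It gives $\|Ef\|\succeq\lambda e^{N(a+h(w))}$, as required.

*The case $\rho=R$.* The function $\Delta(\rho)$ is nonincreasing, and $c(\rho)$ is continuous at $R$. So (19) follows from the two cases above.

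We also need a lower bound for every $\rho>R$. Put

$$\vartheta=\min_{|z|=R}\frac{\partial h}{\partial\log|z|},\qquad c^*=H+\vartheta\log(\rho/R).$$

Then $\vartheta>0$ is the right derivative of $c$ with respect to $\log\rho$ at $\rho=R$. By the three lines theorem, $\log\Delta(\rho)$ is convex in $\log\rho$. Apply (19) at two points $R<\rho_1<\rho_2<\rho$ close to $R$, and extrapolate along the secant. Letting $\rho_1\downarrow R$ and then $\rho_2\downarrow R$ gives

$$\Delta(\rho)\succeq e^{N(a-c^*)}\qquad\text{for all }\rho>R. \tag{21}$$

#### 5.3.4 The rates

By (5), (18) and (19),

$$\mathcal R(\lambda;\mathcal A^\rho)=e^{2N(a-c+o(1))}+\epsilon^2e^{2N(a+o(1))}\qquad(\lambda\to0),$$

where the $o(1)$ terms do not depend on $\epsilon$. By (7), the risk is bounded below when $\lambda$ stays away from zero. If $c>a$, the best exponent is obtained at $N=\lfloor c^{-1}\log(1/\epsilon)\rfloor$. If $c\le a$, no positive exponent is possible, and a fixed $\lambda$ gives bounded risk. If $c<a$, the bias moreover tends to infinity as $\lambda\to0$. This proves (a).

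When $R=\rho$, we have $h=H\omega_\rho$ and $a/c=\omega^*$. For a matching minimax lower bound, take $q$ of degree parameter $n=\lceil H^{-1}\log(1/\epsilon)\rceil$. By (15), the function $e^{-nH}q$ is bounded on $|z|=\rho$, is $O(\epsilon)$ on $\Sigma$, and has $L_2(\mathbb T)$ norm $\epsilon^{1-\omega^*+o(1)}$. Apply the two-point method to a small multiple of its real or imaginary part.

Now let $R\ne\rho$, and define $U$ on $D_\rho\setminus K$ as follows. If $\rho<R$, put $U=h/c$. If $\rho>R$, put

$$U=\frac h{c^*}\ \text{ on }\Omega,\qquad U=\frac{H+\vartheta\log(|z|/R)}{c^*}\ \text{ for }|z|\ge R.$$

The optimization above, with (21) in the second case, gives

$$\inf_\lambda\mathcal R(\lambda;\mathcal A^\rho)\ge\epsilon^{2(1-\max_{\mathbb T}U)_++o(1)}.$$

The function $U$ is superharmonic; in the second case this is because its radial derivative can only jump downward across $|z|=R$. It vanishes on $\Sigma$ and is at least one on $|z|=\rho$. By the strong minimum principle, either $U>\omega_\rho$ throughout $D_\rho\setminus K$, or $U\equiv\omega_\rho$. The first alternative gives $\max_{\mathbb T}U>\omega^*$, which proves (b).

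The second alternative forces $\Sigma$ to be concentric. If $\rho<R$, it makes $h$ constant on $|z|=\rho$. Since $h$ is also constant on $|z|=R$, or equals $\log|z|+O(1)$ at infinity, $h$ is an affine function of $\log|z|$ in between. If $\rho>R$, then $U$ is harmonic and has this form for $R<|z|<\rho$. In either case the formula continues analytically up to $\Sigma$, so $|z|$ is constant on $\Sigma$.

The same argument shows that, for $R>1$, the function $h$ is constant on $\mathbb T$ only if $\Sigma$ is concentric. ∎

### 5.4 Proof of Theorem 4

The last remark gives the existence of $w$. Put $d=a-h(w)>0$ and $\delta=d/20$. By (20), $\|Ef_0\|=e^{N(d+o(1))}$. Together with (7), this shows that $c_1=\inf_{\lambda>0}\|Ef_0\|$ is positive. It remains to show that the noise cannot cancel the bias at any $\lambda$.

Let $X_\lambda=\hat f_\lambda-f_0$. Let $\Lambda_N$ be the set of $\lambda$ with effective degree $N$, an interval of length $O(N)$ in $\log\lambda$. The variable

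$$Z_\lambda=\|GA^*\xi\|_\lambda^2=\langle GA^*\xi,A^*\xi\rangle$$

is nonincreasing in $\lambda$. By (17) and Markov's inequality, $\sup_{\Lambda_N}Z_\lambda\le e^{2\delta N}$ with probability at least $1-e^{-\delta N}$ for large $N$.

We have $dX_\lambda/d\log\lambda=-E\hat f_\lambda$, and (6) gives $\|E\hat f_\lambda\|_\lambda^2\le\lambda J(\hat f_\lambda)$. Put $\sigma=\epsilon e^{Na}$. On the event just described, Lemmas 2 and 4 show that, for all $\lambda\in\Lambda_N$,

$$\|X_\lambda\|\ge e^{N(d-\delta)}-\sigma e^{2\delta N},\qquad \Big\|\frac{dX_\lambda}{d\log\lambda}\Big\|\le e^{N(d+\delta)}+\sigma e^{2\delta N}.$$

These bounds hold for $N$ above a threshold that does not depend on $\epsilon$.

If $\sigma\le e^{N(d-4\delta)}$, the first bound gives $\|X_\lambda\|>1$ on $\Lambda_N$.

Otherwise, the derivative is at most $2\sigma e^{5\delta N}$. There is then a deterministic grid of $O(N\sigma e^{5\delta N})$ points such that $\|X_\lambda\|\le1$ somewhere in $\Lambda_N$ implies $\|X_\lambda\|\le2$ at a grid point. At each grid point, $X_\lambda$ is Gaussian, and by (18) its covariance has two eigenvalues at least $\sigma^2e^{-2\delta N}$. Bounding the density of these two coordinates gives $\mathbb P(\|X_\lambda\|\le2)\lesssim\sigma^{-2}e^{2\delta N}$. The union bound is $\lesssim Ne^{7\delta N}/\sigma\le Ne^{-9\delta N}$.

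Summing over $N\ge N_1$, the probability that $\|X_\lambda\|\le1$ for some $\lambda$ of effective degree at least $N_1$ is $O(e^{-\delta N_1})$, uniformly in $\epsilon$. The remaining values of $\lambda$ are at least some $\lambda_1>0$. For them the noise term is $O(\epsilon\|A^*\xi\|/\lambda_1)$, which tends to zero. Letting $\epsilon\to0$ and then $N_1\to\infty$ proves the theorem with $c_0=\min\{1,c_1/2\}$. ∎

### 5.5 Proof of Proposition 1

#### 5.5.1 The heat operator

We use the classical Liouville transformation and WKB expansion. Let $\theta'=\ell\kappa^{-1/2}$, with $\ell$ chosen so that $\int_{\mathbb T}\theta'\,dx=2\pi$. This is constant exactly when $\kappa$ is. The unitary substitution $f=\sqrt{\theta'}\,(y\circ\theta)$ turns $-(\kappa f')'$ into $\ell^2Ly$, where $Ly=-y''+Vy$ with $V$ real and smooth.

The ordered eigenvalues of $L$ lie within $\|V\|_\infty$ of $0,1,1,4,4,\ldots$. Group the eigenfunctions accordingly into a line $\mathcal E_0$ and planes $\mathcal E_m$, $m\ge1$. Choose orthonormal bases of these spaces, indexed by $0$ and $\pm m$, and transform back. Any such choice satisfies (4) with $s=2$ and $\beta=T\ell^2$. It satisfies (3), with $\psi_m=\varphi_m$, by elliptic regularity.

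To arrange (2), put $w_0=1$ and solve

$$2iw_{r+1}'=-w_r''+Vw_r-\sum_{k=0}^r\mu_kw_{r-k},$$

choosing the constant $\mu_r$ so that the right side has mean zero. Asymptotic summation of $e^{imt}\sum_rm^{-r}w_r(t)$ and of $m^2+\sum_rm^{-r}\mu_r$ gives an approximate eigenpair of $L$. Its residual decays faster than every power of $m$ in every Sobolev norm.

The eigenvalues outside the $m$th group are at distance $\gtrsim m$ from the approximate eigenvalue. Projecting onto $\mathcal E_m$ therefore changes the approximate eigenfunction negligibly. Call the projection $y_m$. Then $\overline{y_m}\in\mathcal E_m$, the product $\langle y_m,\overline{y_m}\rangle$ decays faster than every power, and $\|y_m\|$ has an expansion in powers of $1/m$ with leading term one. For large $m$, orthonormalizing $y_m$ and $\overline{y_m}$ gives a basis satisfying (2).

#### 5.5.2 Harmonic continuation

Map $D_1\setminus K$ conformally onto $\{1<|\zeta|<e^\beta\}$, with $|\zeta|=1$ on $\Sigma$. Put

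$$\theta(x)=\arg\zeta(e^{ix}),\qquad\varphi_m=\theta'e^{im\theta},\qquad\psi_m=e^{im\theta}.$$

Biorthogonality, (2) and (3) follow by a change of variables. The derivative $\theta'$ is constant exactly when $\zeta$ is a multiple of $z$, that is, when $\Sigma$ is concentric.

It suffices to prove (4) for smooth $f$. Write $\zeta=e^{y+it}$ and regard $g=f|_\Sigma$ as a function of $t$. The derivative $\partial f/\partial y$ on $\Sigma$ is $\mathcal Ng$, where $\mathcal N$ is the Dirichlet-to-Neumann operator of $K$ in this parametrization. This operator is nonnegative by Green's formula. It is a classical pseudodifferential operator of order one with principal symbol $|m|$ (Taylor (2011), Section 7.11). Hence $(\mathcal Ng)_m=|m|g_m+(\mathcal N_0g)_m$ with $\mathcal N_0$ bounded on $L_2$.

Separation of variables in the annulus gives

$$\langle f,\varphi_m\rangle=g_m\cosh(m\beta)+(\mathcal Ng)_m\frac{\sinh(m\beta)}m,$$

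with limiting values used at $m=0$. Consequently,

$$e^{-\beta|m|}\langle f,\varphi_m\rangle=g_m+e^{-\beta|m|}\frac{\sinh(m\beta)}m(\mathcal N_0g)_m.$$

The right side defines a compact perturbation of the identity on $L_2$. Any $g$ in its kernel belongs to $H^1$ and satisfies

$$\sum_mm\coth(m\beta)|g_m|^2+\langle\mathcal Ng,g\rangle=0,$$

so $g=0$. By the Fredholm alternative the operator is invertible, which is (4) with $s=1$. ∎
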